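# Stochastic fictitious play with continuous demands and the Nash bargaining solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Nash's demand game every efficient outcome with positive payoffs is a strict equilibrium. When the set of demands is finite, stochastic fictitious play can settle near any of them. We show that with a continuum of demands it selects the Nash bargaining solution. Consider $N$ players and any compact, convex, comprehensive feasible set. Each player uses the ratio response, which is the logit response to the logarithm of expected reward, with noise level $\eta$. From any initial beliefs, almost surely, the expected Nash product under the beliefs is asymptotically at least $1-O(N^3\sqrt\eta)$ times its maximum. If the noise decreases at a suitable logarithmic rate, the empirical distributions of demands converge almost surely to the Nash solution itself. The associated continuous time dynamic attains the fixed-noise bound in time polynomial in $N$ and $1/\eta$. For two players we prove corresponding results for the ordinary logit response, allowing unequal noise levels in a fixed ratio.

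*JEL classification:* C72; C73; C78; D83

*Keywords:* Stochastic fictitious play; Nash demand game; Nash bargaining solution; Equilibrium selection; Continuous action set games

## 1. Introduction

Bargaining is a basic economic problem with a continuum of actions. In the demand game of Nash [20] the players name utility levels simultaneously. They receive them if the demands are jointly feasible, and otherwise receive nothing. Every efficient outcome is an equilibrium, and there are many inefficient mixed equilibria. Nash singled out his bargaining solution [19] by smoothing the game, and Carlsson [8] did so by adding errors to the demands. Neither argument says whether players who learn from experience will find that solution.

The main existing answer uses stochastic stability. Young [25] shows that adaptive play with rare mistakes selects a weighted Nash solution. Binmore et al. [4] develop this approach, Agastya [1] applies it to more than two players, and Hwang and Rey-Bellet [14] obtain the Nash solution under logit choice. Related models select other solutions [13]. In this literature the set of demands is finite and the noise tends to zero first. Play then stays at a convention until a rare run of mistakes displaces it, and selection is a property of the stationary distribution. Nax [21] gives a fast aspiration-based process, whose outcome is an approximately equal split. For certain finite games, Oyama et al. [22] obtain selection by a deterministic sampling dynamic.

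Stochastic fictitious play [10] looks unpromising as a selection device. With finitely many actions and small noise, it converges with positive probability to a point near any given strict equilibrium [3]. Perkins and Leslie [23] define the process for continuous action sets and prove convergence in zero-sum and negative definite games with Lipschitz rewards. The demand game meets none of these conditions. There are, however, static indications that a continuum of actions matters. Anderson et al. [2] show that logit equilibrium selects among the equilibria of the minimum-effort game. Cabelka [7] proves that logit equilibria of the two-player demand game exist and studies their small-noise limit numerically.

We prove that with continuous demands stochastic fictitious play selects the Nash solution, with probability one and from all initial beliefs. The selection is approximate for small fixed noise and exact for slowly vanishing noise. Theorem 4.6 covers any number of players who use the ratio response of Luce [16], on any compact, convex, comprehensive feasible set. Theorem 5.3 covers two players who use the logit response, which is the process of [23]. The frontier may have kinks and flat pieces. We do not settle the logit case with three or more players.

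No rare event is involved. Near a convention, each player weighs the gain from a slightly larger demand against a risk of breakdown that everyone shares. Unless the Nash product is maximal these pressures do not balance, and the convention drifts. The main task is to show that no configuration of beliefs, pure or mixed, can stop the drift.

Several ingredients have precedents. Multiplying a reward by the other players' actions is the device behind the ordinal Cournot potential of Monderer and Shapley [18]. Our $N$-player Lyapunov function resembles the ratio that increases under the power method for $\ell^p$ norms [6]. The two-player one corrects an entropy-perturbed potential of the kind used by Hofbauer and Sandholm [12]. We test both by transporting beliefs towards the Nash solution, in the spirit of displacement convexity [17].

Section 2 sets out the model, and Section 3 removes the sampling noise. Section 4 treats $N$ players with the ratio response. Section 5 treats two players with the logit response, and also single populations. Examples and a discussion follow in Sections 6 and 7. The longer proofs are in Appendices A, B and C.

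## 2. Stochastic fictitious play in the demand game

There are $N\ge2$ players. The feasible set $S\subset[0,1]^N$ is compact and convex. It is also comprehensive: if $x\in S$ and $0\le y\le x$ then $y\in S$. We normalise each player's greatest feasible utility to 1, so that $S$ contains the unit vectors.

**Definition 2.1.** In the *demand game* Player $i$ chooses $x^i\in[0,1]$ and receives $r^i(x)=x^i\mathbf 1_S(x)$. The *Nash solution* $x_*$ is the unique maximiser of $\prod_i x^i$ on $S$. The maximum is denoted by $\Pi_*$.

Write $A^i=x^i/x^i_*$. The first-order condition at $x_*$, applied to $S$ and then to the unit vectors, gives

$$\sum_i A^i\le N\ \text{ on } S,\qquad x^i_*\ge 1/N. \tag{2.1}$$

We identify a profile $\sigma=(\sigma^1,\dots,\sigma^N)$ of probability measures on $[0,1]$ with its product measure, and a density with the measure it defines. The *loss* of a profile is

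$$\mathcal L(\sigma)=1-\mathbb E_\sigma[Y],\qquad Y=\mathbf 1_S\prod_iA^i\in[0,1].$$

The loss bounds the probability of disagreement under $\sigma$. Since $x_*$ is unique and $S$ is compact, $\mathcal L(\sigma_n)\to0$ implies that $\sigma^i_n\to\delta_{x^i_*}$ weakly for every $i$.

Let $W^i_\sigma(x)=\sigma^{-i}\{y:(x,y)\in S\}$ be the probability that a demand $x$ by Player $i$ is met. It is nonincreasing in $x$, and the expected reward is $xW^i_\sigma(x)$.

**Definition 2.2.** Let $\eta\in(0,1]$ and $k=1/\eta$. The *ratio response* is the density

$$R^i_\eta(\sigma)(x)=\frac{(xW^i_\sigma(x))^k}{\int_0^1(yW^i_\sigma(y))^k\,dy},$$

taken to be uniform if the denominator is zero. The *logit response* is the density

$$L^i_\eta(\sigma)(x)=\frac{w^i(x)\exp\{xW^i_\sigma(x)/\tau_i\}}{\int_0^1w^i(y)\exp\{yW^i_\sigma(y)/\tau_i\}\,dy}.$$

Here $M\ge1$ is fixed, the ratios $\tau_i/\eta$ are fixed numbers in $[1,M]$, and $w^i:[0,1]\to[1/M,M]$ is $M$-Lipschitz.

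The ratio response is the logit response to the logarithm of expected reward. It does not depend on the units of utility. The response in [23] is $L_\eta$ with $w^i=1$ and $\tau_i=\eta$. The extra parameters allow for different noise levels and different scales for measuring demands.

Starting from an arbitrary profile $\sigma_0$, beliefs evolve by

$$\sigma^i_{n+1}=\sigma^i_n+\alpha_{n+1}\big[\delta_{x^i_{n+1}}-\sigma^i_n\big]. \tag{2.2}$$

Given the past, the demands $x^i_{n+1}$ are drawn independently from the responses $q^i_n$ to $\sigma_n$. We consider two regimes.

- **(F)** *Fixed noise.* The level $\eta$ is fixed. The $\alpha_n\in(0,1)$ are deterministic, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.
- **(V)** *Vanishing noise.* Here $\alpha_n=1/(n+1)$, and $q_n$ uses the level $\eta_n=(\log(n+3))^{-\gamma}$, where $0<\gamma<1/14$. We write $k_n=1/\eta_n$.

## 3. Stochastic approximation with discontinuous rewards

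The responses are not weakly continuous in the beliefs, so the results of [23] do not apply. We use the Kolmogorov distance

$$d_K(\sigma,\rho)=\max_i\sup_x|\sigma^i([0,x])-\rho^i([0,x])|.$$

In each coordinate, the sections of $S$ are initial intervals and the upper level sets of $Y$ are intervals. Changing one marginal at a time therefore gives

$$\sup_x|W^i_\sigma-W^i_\rho|\le(N-1)\,d_K(\sigma,\rho),\qquad|\mathcal L(\sigma)-\mathcal L(\rho)|\le2N\,d_K(\sigma,\rho). \tag{3.1}$$

### 3.1. Regularity of the responses

Let $\mathcal K_k$ be the set of densities $f$ on $(0,1]$ for which $f(x)/x^k$ is nonincreasing. It is closed under mixtures. It contains the uniform density and all ratio responses with exponent at most $k$. For $f\in\mathcal K_k$, $u\in(0,1]$ and Borel $D\subset[0,1]$, a change of variables gives

$$f(uD)\ge u^{k+1}f(D). \tag{3.2}$$

Let $\mathcal D_\eta$ be the set of densities $f\ge M^{-2}e^{-1/\eta}$ on $[0,1]$ whose extension by zero has total variation at most $5M^2/\eta$. This set is also closed under mixtures, and its members are bounded by $5M^2/\eta$.

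Every logit response with noise level at least $\eta$ lies in $\mathcal D_\eta$. The lower bound is immediate. For the variation, put $E(x)=\exp\{xW^i_\sigma(x)/\tau_i\}$. Since $E(x)e^{-x/\tau_i}$ is nonincreasing, the positive variation of $E$ is at most $\int E/\tau_i$. Also $E(0)=1\le\int E$. The extension of $E$ thus has variation at most $4\int E/\eta$, and the bounds on $w^i$ give the claim.

### 3.2. Removing the noise

Let $\rho_0$ be uniform, and average the mixed strategies in place of the actions:

$$\rho_{n+1}=\rho_n+\alpha_{n+1}[q_n-\rho_n]. \tag{3.3}$$

**Proposition 3.1.** *For either response and either regime, $d_K(\sigma_n,\rho_n)\to0$ almost surely. If $\alpha_n=1/(n+1)$ then almost surely $d_K(\sigma_n,\rho_n)=O(n^{-1/3})$. Both statements remain true if (3.3) is restarted from any profile at a finite random time.*

**Proof.** Fix $i$ and $x$, and let $D_n=\sigma^i_n([0,x])-\rho^i_n([0,x])$. Then $D_{n+1}=(1-\alpha_{n+1})D_n+\alpha_{n+1}\xi_{n+1}$, where the $\xi_n$ are martingale differences bounded by 1. The series $\sum\alpha_n\xi_n$ converges almost surely, so $D_n\to0$ by Kronecker's lemma. If $\alpha_n=1/(n+1)$, Azuma's inequality and the Borel–Cantelli lemma show that eventually $|D_n|\le n^{-1/3}$ simultaneously at all points $x=j/(Nn)$.

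Next, the densities $q_n^i$ are eventually bounded by a constant under (F), and by $n^{o(1)}$ under (V). For the logit response this follows from Section 3.1. For the ratio response, (3.2) gives $\rho^j_n([0,1/N])\ge N^{-k-1}$, where $k$ is the current exponent. Hence eventually $\sigma^j_n([0,1/N])\ge N^{-k-2}$ for all $j$. Since $[0,1/N]^N\subset S$, we get $W^i_{\sigma_n}\ge N^{-N(k+2)}$ on $[0,1/N]$, and so $q^i_n\le\exp\{O(k^2)\}$.

The distribution function of $\rho_n^i$ is therefore Lipschitz with the same bound, apart from the contribution of finitely many early rounds. Monotonicity of distribution functions now makes the pointwise estimates uniform. The effect of the early rounds, or of a restart, at time $n_0$ is at most $\prod_{n_0<m\le n}(1-\alpha_m)$. This tends to zero, and is $O(1/n)$ when $\alpha_n=1/(n+1)$. □

Put $t_n=-\sum_{m\le n}\log(1-\alpha_m)$ and let $q(t)=q_n$ on $[t_n,t_{n+1})$. The solution of

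$$\dot\rho=q-\rho \tag{3.4}$$

interpolates (3.3) exactly. On $[t_n,t_{n+1}]$ it satisfies

$$d_K(\sigma_n,\rho(t))\le d_K(\sigma_n,\rho_n)+\alpha_{n+1}. \tag{3.5}$$

It remains to study (3.4) when $q$ is nearly a response to $\rho$, a viewpoint similar to that of Leslie and Collins [15].

## 4. Convergence with $N$ players

In this section and Appendix A, $C$ denotes absolute constants. We assume that $N^3\sqrt\eta$ is below a small absolute constant, since otherwise the bounds on the loss are trivial.

### 4.1. The ratio response as a maximiser

Let $s=k/(k+1)=1/(1+\eta)$, and define

$$\|f\|=\Big(\int_0^1|f|^{1+\eta}\frac{dx}x\Big)^{s},\qquad\|W\|_*=\Big(\int_0^1|xW|^{k+1}\frac{dx}x\Big)^{1-s}.$$

Hölder's inequality gives $\int fW\,dx\le\|f\|\|W\|_*$. For $W\ge 0$, equality holds when $f$ is proportional to $(xW)^k$. Thus the ratio response maximises the probability of agreement per unit of norm.

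Put $\Lambda=5N(k+1)$ and

$$\mathcal C_k=\Big\{f\in\mathcal K_k:\int_0^1 f\,\frac{dx}x\le\Lambda\Big\}.$$

These sets are closed under mixtures and increase with $k$. For $f\in\mathcal C_k$ we have $f(x)/k\le\int_0^xf(y)\,dy/y\le\Lambda$. Together with Jensen's inequality this gives

$$1\le\int f\,x^{-s}dx\le\|f\|\le k^{1/(k+1)}\Lambda\le2\Lambda. \tag{4.1}$$

The maximising property survives small errors in the beliefs and in the exponent.

**Lemma 4.1.** *Let $\rho\in\mathcal K_k^N$, and suppose that $Nd_K(\sigma,\rho)\le\zeta N^{-N(k+1)}$ with $\zeta\le1/100$. Let $q$ be Player $i$'s ratio response to $\sigma$ with exponent $k'\in[1,k]$. Then $q\in\mathcal C_k$ and*

$$\int qW^i_\rho\ge\Big(1-2\zeta-\frac{k-k'}{k+1}\log(2\Lambda)\Big)\|q\|\,\|W^i_\rho\|_*.$$

The lemmas of this section are proved in Appendix A.

### 4.2. The ratio response dynamic

**Definition 4.2.** A solution of (3.4) on an interval starting at 0 is an *approximate ratio trajectory* if $\rho(0)$ and all $q(t)$ lie in $\mathcal C_k^N$, the path $q$ is piecewise continuous in $\|\cdot\|$, and at all times, for every $i$,

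$$\int q^iW^i_\rho\ge(1-\delta)\|q^i\|\,\|W^i_\rho\|_*,\qquad\delta=(Nk)^{-7}.$$

For $\rho\in\mathcal C_k^N$ let $P=\rho(S)=\int\rho^iW^i_\rho$. By (3.2), $P\ge N^{-N(k+1)}$. Define

$$V(\rho)=\log P-\sum_i\log\|\rho^i\|,\qquad G_i(\rho)=\log\frac{\|\rho^i\|\,\|W^i_\rho\|_*}{P}\ge0,\qquad G=\sum_iG_i.$$

The gap $G_i$ is the most that a change in $\rho^i$ alone can add to $V$. The next lemma is the key to selection. Despite the many strict equilibria of the game, the gaps are all small only near the global maximum of $V$.

**Lemma 4.3.** *If $\rho\in\mathcal C_k^N$ and $G(\rho)\le\eta^4/N^2$, then $V(\rho)\ge\log\Pi_*-C_0N\sqrt\eta$, where $C_0$ is an absolute constant.*

**Lemma 4.4.** *If $\rho\in\mathcal C_k^N$ and $V(\rho)\ge\log\Pi_*-C_0N\sqrt\eta$, then $\mathcal L(\rho)\le CN^3\sqrt\eta$.*

**Theorem 4.5.** *Every approximate ratio trajectory satisfies $\mathcal L(\rho(t))\le CN^3\sqrt\eta$ for all $t\ge(Nk)^7$ in its interval of definition.*

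**Proof.** Multilinearity gives $\dot P=\sum_i(\int q^iW^i_\rho-P)$. Convexity of the norm gives $\frac d{dt}\|\rho^i\|\le\|q^i\|-\|\rho^i\|$. Hence, using (4.1) and $(1-\delta)e^{G_i}-1\ge G_i/2-\delta$,

$$\dot V\ge\sum_i\frac{\|q^i\|}{\|\rho^i\|}\big((1-\delta)e^{G_i}-1\big)\ge\frac G{4\Lambda}-2N\Lambda\delta. \tag{4.2}$$

Whenever $V<\log\Pi_*-C_0N\sqrt\eta$, Lemma 4.3 and $\Lambda\le10Nk$ give $\dot V\ge1/(80N^3k^5)$. On $\mathcal C_k^N$ we have $-CN^2k\le V\le0$. So $V$ reaches this level within time $CN^5k^6\le(Nk)^7$, and never falls below it afterwards. Lemma 4.4 completes the proof. □

### 4.3. Stochastic fictitious play

**Theorem 4.6.** *Suppose that $N\ge2$ players use the ratio response in the demand game of Definition 2.1. There is an absolute constant $C$ such that the following hold for all initial beliefs.*

*(i) Under (F), almost surely $\limsup_n\mathcal L(\sigma_n)\le CN^3\sqrt\eta$. If $\alpha_n=1/(n+1)$, the same bound holds for the upper limit of the fraction of rounds that end in disagreement.*

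*(ii) Under (V), almost surely $\mathcal L(\sigma_n)\to0$. In particular $\sigma^i_n\to\delta_{x^i_*}$ weakly for every $i$.*

*(iii) Every solution of $\dot\sigma=R_\eta(\sigma)-\sigma$ satisfies $\mathcal L(\sigma(t))\le CN^3\sqrt\eta$ for $t\ge2(N/\eta)^7$.*

**Proof.** In both regimes, Proposition 3.1 and Lemma 4.1 show that from some time $n_0$ onwards $q_n\in\mathcal C_{k}^N$, where $k$ is the current exponent. Under (V) this uses $N^{-N(k_n+1)}=n^{-o(1)}$. Restart (3.3) from $\rho_{n_0}=q_{n_0}$, so that $\rho_n$ lies in the same set.

(i) By (3.5) and Lemma 4.1, the interpolation is eventually an approximate ratio trajectory. Apply Theorem 4.5 and (3.1). The statement about disagreement is proved in Appendix C.

(ii) Fix a large $n$, put $k=k_n$, and consider the window $[t_n-(Nk)^7,t_n]$. Since $t_n=\log(n+1)$, the rounds $m$ that meet this window satisfy $m\ge\sqrt n$ and

$$\frac{k-k_m}{k+1}\log(2\Lambda)=O\big((\log n)^{7\gamma-1}\log\log n\big)=o(k^{-7}).$$

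The last step uses $14\gamma<1$. The distance in (3.5) is $O(n^{-1/6})$ throughout the window. By Lemma 4.1 the path in the window is an approximate ratio trajectory with exponent $k$. Theorem 4.5 and (3.1) give $\mathcal L(\sigma_n)\le CN^3\sqrt{\eta_n}+o(1)$.

(iii) Let $q(t)=R_\eta(\sigma(t))$ and solve (3.4) from the uniform profile. Then $\rho(t)\in\mathcal K_k^N$ and $d_K(\sigma(t),\rho(t))\le e^{-t}$. After time $t_0=CN^2k$, Lemma 4.1 applies with $\zeta=\delta/2$. Restart from $\rho(t_0)=q(t_0)$. The new path is an approximate ratio trajectory from time $2t_0\le(Nk)^7$ onwards, and Theorem 4.5 applies. □

## 5. The logit response and single populations

Let $N=2$ and $\lambda=\log(1/\eta)$. In this section and Appendix B, the positive constants $C$ and $c$ depend only on $M$, and $\eta$ is below a threshold $\eta_0(M)$.

The logit response is harder to handle. Its noise relative to the stakes changes as beliefs change, so $V$ has no exact counterpart. With two players we can repair this. Near an equilibrium, each player's best reward is close to a low quantile of her own demands, and this quantity moves slowly.

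**Definition 5.1.** A solution of (3.4) on an interval starting at 0 is an *approximate logit trajectory* if $\rho(0)$ and all $q(t)$ lie in $\mathcal D_\eta^2$, the path $q$ is piecewise continuous in the supremum norm, and at all times $|\log q^i-\log L^i_\eta(\rho)|\le\eta^3$ for $i=1,2$.

**Theorem 5.2.** *Every approximate logit trajectory satisfies $\mathcal L(\rho(t))\le C\sqrt\eta\,\lambda^2$ for all $t\ge\eta^{-3}$ in its interval of definition.*

The proof is in Appendix B.

**Theorem 5.3.** *Suppose that two players use the logit response in the demand game of Definition 2.1. The following hold for all initial beliefs, with $\eta\le\eta_0(M)$ in (i) and (iii).*

*(i) Under (F), almost surely $\limsup_n\mathcal L(\sigma_n)\le C\sqrt\eta\,\lambda^2$. If $\alpha_n=1/(n+1)$, the same bound holds for the upper limit of the fraction of rounds that end in disagreement.*

*(ii) Under (V), almost surely $\mathcal L(\sigma_n)\to0$, and $\sigma^i_n\to\delta_{x^i_*}$ weakly for $i=1,2$.*

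*(iii) Every solution of $\dot\sigma=L_\eta(\sigma)-\sigma$ satisfies $\mathcal L(\sigma(t))\le C\sqrt\eta\,\lambda^2$ for $t\ge2\eta^{-3}$.*

**Proof.** For $\eta'\ge\eta$, (3.1) gives

$$|\log L^i_{\eta'}(\sigma)-\log L^i_\eta(\rho)|\le2d_K(\sigma,\rho)/\eta+2(1/\eta-1/\eta').$$

Under (F), Section 3 therefore shows that the interpolation is eventually an approximate logit trajectory. Under (V), take $\eta=\eta_n$ and the window $[t_n-\eta^{-3},t_n]$. There the right-hand side is $O((\log n)^{4\gamma-1})=o(\eta^3)$. For (iii), solve (3.4) from the uniform profile with $q=L_\eta(\sigma)$. Then $d_K\le e^{-t}$, so the path is an approximate logit trajectory after time $5\lambda$. In each case apply Theorem 5.2 and (3.1). Disagreement is treated in Appendix C. □

The selected outcome does not depend on $w^1$, $w^2$ or $\tau_1/\tau_2$. A player who optimises more precisely gains no bargaining power in the limit.

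There is also a single population version, of the kind studied in [23, Section 5]. Suppose that $S$ is symmetric and that all players use the same response. A population $P_n$ is updated by $P_{n+1}=P_n+\alpha_{n+1}[\delta_{x_{n+1}}-P_n]$, where $x_{n+1}$ is drawn from the response to $(P_n,\dots,P_n)$.

**Corollary 5.4.** *The statements about $\mathcal L(\sigma_n)$ and weak convergence in Theorems 4.6 and 5.3 hold, under the same assumptions, for $\sigma_n=(P_n,\dots,P_n)$.*

**Proof.** Their proofs use only the conditional law of each player's demand, and not independence between players. □

## 6. Examples

Suppose that $N$ players divide a dollar, and that a share $y$ gives Player $i$ utility $y^{\beta_i}$, where $0<\beta_i\le1$. By Theorem 4.6(ii), the empirical distribution of her claimed share converges to a point mass at $\beta_i/\sum_j\beta_j$. For $\beta=(1,1/2)$ the first player obtains $2/3$ under either response. The Kalai–Smorodinsky solution, which is also independent of the units of utility, would give her about $0.618$.

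Next let $S$ be the utility set generated by finitely many divisible goods, with nonzero, nonnegative linear utilities and free disposal. Then $S$ is a polytope, and $x_*$ is the utility vector of the competitive equilibrium from equal incomes [9]. Under the ratio response and (V), the players learn to demand their competitive utilities, although no prices appear in the process.

Finally, let pairs drawn from one risk-neutral population divide a dollar. The state in which half demand $1/3$ and half demand $2/3$ is an equilibrium in which a quarter of all meetings fail. It is one of the polymorphic traps that Skyrms [24] finds for the replicator dynamics. By Corollary 5.4, under (V) the population leaves this state and converges to equal division.

## 7. Discussion

For the games studied in [23], a continuum of actions preserves the conclusions known for finite games. In the demand game it changes them. Strict equilibria that trap the finite process no longer do so, and all initial conditions lead to the Nash solution as the noise vanishes.

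The results have three limitations. First, the logit response with $N\ge3$ remains open, because Lemma B.3 relies on there being a single opponent. Second, for fixed $\eta$ we locate all limit points but do not prove convergence to a single rest point. Third, the polynomial time bounds concern the continuous time dynamics. With weights $1/(n+1)$, time $t$ corresponds to about $e^t$ rounds. We have not tried to optimise any exponent.

## Appendix A. Proofs for the ratio response

**Proof of Lemma 4.1.** Drop the index $i$, and put $P_0=N^{-N(k+1)}$ and $b=1/(N(k+1))$. By (3.1), $|W_\sigma-W_\rho|\le\zeta P_0$. By (3.2), $W_\rho(1/N)\ge N^{-(N-1)(k+1)}$.

If $(0,y)\in S$ then $(b,(1-b)y)\in S$ by convexity. So (3.2) also gives

$$W_\rho(b)\ge(1-b)^{(N-1)(k+1)}W_\rho(0)\ge W_\rho(0)/e.$$

It follows that $W_\sigma(b)\ge W_\sigma(0)/3>0$. Splitting the integral at $b/3$ yields

$$\int q\,\frac{dx}x\le\frac3b+\frac{\int_0^{b/3}x^{k'-1}dx}{\int_0^b(y/3)^{k'}dy}=\frac3b+\frac{k'+1}{k'b}\le\Lambda.$$

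Thus $q\in\mathcal C_k$.

Write $|\cdot|_r$ for the norm of $L^r(dx/x)$, and put $U=xW_\sigma$ and $\theta=(k-k')/(k+1)$. Since $U(y)\ge U(x)y/x$ for $y\le x$, we have

$$\sup U\le r^{1/r}|U|_r\le2|U|_r. \tag{A.1}$$

The interpolation inequality for $L^r$ norms, together with $|q|_{1+1/k'}\ge1$, gives

$$\|q\|\le|q|_1^\theta\,|q|_{1+1/k'}^{1-\theta}\le\Lambda^\theta|q|_{1+1/k'},\qquad\|W_\sigma\|_*\le|U|_\infty^\theta\,|U|_{k'+1}^{1-\theta}\le2^\theta|U|_{k'+1}.$$

The equality case of Hölder's inequality now shows that

$$\int qW_\sigma=|q|_{1+1/k'}|U|_{k'+1}\ge(2\Lambda)^{-\theta}\|q\|\|W_\sigma\|_*.$$

Applying (A.1) to $xW_\rho$ at $x=1/N$ gives $\|W_\rho\|_*\ge P_0$. Hence $\|W_\sigma-W_\rho\|_*\le\zeta\|W_\rho\|_*$. Replacing $W_\sigma$ by $W_\rho$ on both sides proves the lemma. □

**Proof of Lemma 4.3.** Write $W^i=W^i_\rho$. Let $\pi$ be $\rho$ conditioned on $S$, so that its marginals are $\pi^i=\rho^iW^i/P$. Define further densities

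$$\mu^i=\frac{(\rho^i)^{1+\eta}}{x\,\|\rho^i\|^{1+\eta}}.$$

Substitution gives $\int(\pi^i/\mu^i)^{k+1}\mu^i\le e^{(k+1)G_i}$, the integral being over $\{\rho^i>0\}$. Therefore $\int(\pi^i/\mu^i-1)^2\mu^i\le e^{2G_i}-1\le4G_i$, and

$$\sum_i\int|\pi^i-\mu^i|\le2\sqrt{NG}\le2\eta^2. \tag{A.2}$$

*Step 1: a move towards the Nash solution.* Let $h=(\eta/N)^3$ and $v_i(x)=\min\{x^i_*/x-1,\,N\}$. Define

$$T_i(x)=x(1+hv_i(x))=\min\{(1-h)x+hx^i_*,\ (1+Nh)x\}.$$

Convexity and comprehensiveness show that $(T_1,\dots,T_N)$ maps $S$ into itself. If $\rho^i_h$ is the image of $\rho^i$ under $T_i$, then

$$\rho_h(S)\ge P. \tag{A.3}$$

We compare this joint move with the sum of the unilateral moves. Let $\rho^i_+$ be the image of $\rho^i$ under multiplication by $1+Nh$. We have $T_i'\ge1-h$ and $(1-h)x\le T_i(x)\le(1+Nh)x$. Since $\rho^i\in\mathcal K_k$, both $\rho^i_h$ and $\rho^i$ are at most $\kappa\rho^i_+$, where

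$$\kappa=\Big(\frac{1+Nh}{1-h}\Big)^{k+1}.$$

Hence $|\rho^i_h-\rho^i|\le2\kappa\rho^i_+-\rho^i_h-\rho^i$. Both $\rho_h^i$ and $\rho^i$ give $[0,x]$ at least as much mass as $\rho^i_+$ does. Consequently

$$\int_0^x|\rho^i_h-\rho^i|\le\omega\,\rho^i([0,x]),\qquad\omega=2(\kappa-1)\le CNkh.$$

Expand $\rho_h(S)$ multilinearly about $\rho$. The sections of $S$ are initial intervals, so a term containing $j$ differences is at most $\omega^jP$ in absolute value. The terms with $j\ge2$ total at most $(N\omega)^2P\le CN\eta hP$. By (A.3) and Hölder's inequality,

$$0\le\sum_i\Big(e^{G_i}\frac{\|\rho^i_h\|}{\|\rho^i\|}-1\Big)+CN\eta h. \tag{A.4}$$

A change of variables gives

$$\Big(\frac{\|\rho^i_h\|}{\|\rho^i\|}\Big)^{1+\eta}=\mathbb E_{\mu^i}\Big[\frac{(T_i')^{-\eta}}{1+hv_i}\Big]\le1+\eta h-h\,\mathbb E_{\mu^i}v_i+CN^2h^2.$$

Insert this in (A.4), using $u^s\le1+s(u-1)$ and $G\le N\eta h$. We obtain

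$$\sum_i\mathbb E_{\mu^i}v_i\le CN\eta. \tag{A.5}$$

*Step 2: concentration.* By (A.2) and $|v_i|\le N$, the bound (A.5) also holds with $\pi^i$ in place of $\mu^i$. Under $\pi$ we have $\sum_i(A^i-1)\le0$, by (2.1). Moreover

$$v_i+A^i-1=\min\Big\{\frac{(A^i-1)^2}{A^i},\ N+A^i-1\Big\}\ge\frac{(A^i-1)^2}{A^i+1}.$$

So $\sum_i\mathbb E_\pi[(A^i-1)^2/(A^i+1)]\le CN\eta$. Since $\sum_i\mathbb E_\pi[A^i+1]\le2N$, the Cauchy–Schwarz inequality gives $\sum_i\mathbb E_\pi|A^i-1|\le CN\sqrt\eta$. Using (A.2) again, with $A^i\le N$, we find that

$$\varepsilon_i:=\mathbb E_{\mu^i}|A^i-1|\quad\text{satisfy}\quad\sum_i\varepsilon_i\le CN\sqrt\eta. \tag{A.6}$$

*Step 3: the norms.* Put $\vartheta=(k+1)^{-1/(k+1)}\ge1-\sqrt\eta$. By definition $\rho^i=\|\rho^i\|(x\mu^i)^s$, so $1/\|\rho^i\|=\int(x\mu^i)^s$. As $\mu^i\in\mathcal K_k$, we have $x\mu^i\le k+1$, and so $(x\mu^i)^s\ge\vartheta x\mu^i$. In the other direction, Jensen's inequality gives $\int(x\mu^i)^s\le(\int x\mu^i)^s$. Since $x^i_*\ge1/N\ge1/(k+1)$, it follows that

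$$\vartheta x^i_*(1-\varepsilon_i)\le\frac1{\|\rho^i\|}\le\frac{x^i_*(1+\varepsilon_i)}\vartheta. \tag{A.7}$$

In particular $\rho^i\ge\vartheta^2A^i\mu^i/(1+\varepsilon_i)$, and therefore

$$\int|\rho^i-\mu^i|=2\int(\mu^i-\rho^i)_+\le C(\sqrt\eta+\varepsilon_i). \tag{A.8}$$

*Step 4: the probability of agreement.* Let $X$ have independent coordinates, and let $X^{(i)}$ be $X$ with its $i$th coordinate replaced by an independent copy $\tilde X^i$. The Efron–Stein inequality [5, Theorem 3.1] states that $\operatorname{Var}f(X)\le\sum_i\mathbb E(f(X)-f(X^{(i)}))_+^2$ for square integrable $f$.

Take $X\sim\rho$ and $f=\mathbf 1_S$. The sets of opposing demands compatible with $X^i$ and with $\tilde X^i$ are nested. Hence

$$P(1-P)\le\sum_i\mathbb E\big(W^i(X^i)-W^i(\tilde X^i)\big)_+\le\sum_i\mathbb E|W^i(X^i)-P|=P\sum_i\int|\pi^i-\rho^i|.$$

By (A.2), (A.6) and (A.8), $1-P\le CN\sqrt\eta$. Combining this with (A.6) and the lower bound in (A.7) proves the lemma. □

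**Proof of Lemma 4.4.** Let $p^i$ be the density proportional to $\rho^ix^{-s}$, and put $\chi=1-\mathbb E_pY^s$. By (4.1) and $\Pi_*\ge N^{-N}$,

$$\mathbb E_pY^s=\frac{P}{\Pi_*^s\prod_i\int\rho^ix^{-s}}\ge\frac{e^{V}}{\Pi_*^s}\ge e^{-C_0N\sqrt\eta}N^{-N/(k+1)}.$$

So $\chi\le CN\sqrt\eta$. Since $p(S^c)\le\chi$ and $A^i\le N$, (2.1) gives $N^{-1}\sum_i\mathbb E_pA^i\le1+N\chi$. Jensen's inequality and the arithmetic–geometric mean inequality then give $\prod_i\mathbb E_p(A^i)^s\le e^{N^2\chi}$. Finally $(1+s)/s\le3$, so

$$\mathbb E_\rho Y=\frac{\mathbb E_pY^{1+s}}{\prod_i\mathbb E_p(A^i)^s}\ge(1-\chi)^3e^{-N^2\chi}\ge1-(N^2+3)\chi.\qquad□$$

## Appendix B. Convergence of the logit dynamic

Fix an approximate logit trajectory and write $W^i=W^i_{\rho(t)}$. Let

$$g(x)=\max\{y:(x,y)\in S\},\qquad\varphi(y)=\max\{x:(x,y)\in S\}.$$

Both functions are concave, nonincreasing and equal to 1 at 0. We have $W^1(x)=\rho^2([0,g(x)])$ and $W^2(y)=\rho^1([0,\varphi(y)])$. We first show that neither player can be held to a negligible reward.

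**Lemma B.1.** *There is $a\in(0,1/32]$, depending only on $M$, such that $W^i(4a)\ge3/4$ for $i=1,2$ and all $t\ge2\lambda\eta^{-2}$.*

**Proof.** By symmetry take $i=1$. For a constant $B\ge1$ chosen below, let $z_0=1/(8B)$. Consider the property

$$W^1(x)-W^1(x')\le B(x'-x+\eta)\quad\text{for all }0\le x\le x'\le z. \tag{B.1}$$

It holds trivially for $z=0$. Suppose that it holds for some $z\le z_0$ at all times after $t_0$. We show that it holds for $z+\eta^2$ at all times after $t_0+2\lambda$. The constants below do not depend on $B$.

Since $W^1(0)=1$ and $\eta\le z_0$, (B.1) gives $W^1\ge3/4$ on $[0,z]$. For $x\le x'\le z$ it follows that

$$x'W^1(x')-xW^1(x)\ge\tfrac34(x'-x)-\tfrac18(x'-x+\eta)\ge\tfrac12(x'-x)-\eta.$$

Thus $q^1(x)\le Ce^{-(x'-x)/(2M\eta)}q^1(x')$. The distribution function $Q$ of $q^1$ therefore satisfies $Q\le C\eta q^1$ on $[0,z]$. For some $\beta=\beta(M)>0$ this gives

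$$Q(x)\le e^{-\beta(x'-x)/\eta}Q(x'),\qquad0\le x\le x'\le z. \tag{B.2}$$

For $t\ge t_0+\lambda$, the distribution function of $\rho^1(t)$ is within $\eta$ of $\bar Q=\int_{t_0}^te^{u-t}Q_u\,du$, which also satisfies (B.2). Put $\psi(y)=y\bar Q(\varphi(y))/\tau_2$ and $Z=\int_0^1e^\psi\ge1$. Then $q^2\le Ce^\psi/Z$.

Let $g(z)<y<y'\le1$. Then $y\ge1/2$ and $\varphi(y)<z\le1/2$. Concavity gives $\varphi(y)-\varphi(y')\ge(y'-y)/2$. By (B.2), for small $\eta$,

$$\psi(y')\le\psi(y)e^{-\beta(y'-y)/(4\eta)}.$$

Write $p=\psi(y)$. As $\psi(u)\ge pu/y$ for $u\le y$, we have $Z\ge(e^p-1)/(2p)$. Therefore

$$\int_y^1(e^\psi-1)\le\frac{4\eta}\beta\sum_{j\ge1}\frac{p^j}{j\cdot j!}\le\frac{8\eta}\beta\cdot\frac{e^p-1}p\le\frac{16\eta Z}\beta,$$

the case $p=0$ being trivial. So every interval $I\subset(g(z),1]$ has $q^2(I)\le C(|I|+\eta)$.

The function $g$ is 2-Lipschitz on $[0,1/2]$. For $x\le x'\le z+\eta^2$, the interval $(g(x'),g(x)]$ has length at most $2(x'-x)$. Its part below $g(z)$ has length at most $2\eta^2$, and hence $q^2$-mass at most $C\eta$. Its total $q^2$-mass is thus at most $C_1(x'-x+\eta)$. After a further time $\lambda$, its $\rho^2$-mass is at most $(C_1+1)(x'-x+\eta)$.

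Choosing $B=C_1+1$ completes the induction step. After at most $\eta^{-2}$ steps, (B.1) holds with $z=z_0$. Take $a=z_0/4$. □

From now on $t\ge2\lambda\eta^{-2}$. We reweight the beliefs so that the players have a common objective. Let $\hat x=\max\{x,a\}$. For a density $f$ put $m(f)=\int f/\hat x\in[1,1/a]$ and $\tilde f=f/(\hat x\,m(f))$. Then $af\le\tilde f\le f/a$. The densities $p^i=\tilde\rho^i$ satisfy

$$\dot p^i=\kappa_i(\tilde q^i-p^i),\qquad\kappa_i=m(q^i)/m(\rho^i)\in[a,1/a].$$

Define the reward, its supremum, the shortfall, the mean reward and the regret by

$$U^i=\hat xW^i,\qquad b_i=\sup U^i,\qquad d^i=b_i-U^i,\qquad u_i=\int p^iU^i,\qquad\varepsilon_i=b_i-u_i.$$

By Lemma B.1, $b_i\ge3a$, and so $d^i\ge2a$ on $[0,a]$.

Let $\nu^i=w^i/\hat x$, and let $l^i=\nu^ie^{(U^i-\Omega_i)/\tau_i}$, where $\Omega_i$ makes $l^i$ a density. The bound $L^i_\eta\le C/\eta$ implies that $b_i-C\eta\lambda\le\Omega_i\le b_i+C\eta$, and also the first estimate in

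$$l^i\le C\eta^{-1}e^{-d^i/(M\eta)},\qquad\int|\tilde q^i-l^i|\le C\eta^3. \tag{B.3}$$

For the second estimate, note that $U^i$ differs from $xW^i$ only on $[0,a]$. That set has exponentially small mass under both $l^i$ and $L^i_\eta(\rho)$, so Definition 5.1 applies.

Put $H_i(f)=-\int f\log(f/\nu^i)$ and $K_i=\mathrm{KL}(p^i\,|\,l^i)$, the relative entropy. Write $K=K_1+K_2$ and $\varepsilon=\varepsilon_1+\varepsilon_2$. For every bounded density $f$,

$$\int fU^i+\tau_iH_i(f)=\Omega_i-\tau_i\mathrm{KL}(f\,|\,l^i). \tag{B.4}$$

A density bounded by $C/\eta$ has $|H_i|\le C\lambda$. Hence

$$\int l^id^i\le C\eta\lambda,\qquad\varepsilon\le C\eta(\lambda+K). \tag{B.5}$$

By (B.3) and (B.5), $\int q^iW^i\ge\int q^iU^i\ge2a$. So $P=\rho(S)$ satisfies $\dot P\ge2(2a-P)$. After one more unit of time $P\ge a$, and we consider only such times. The common objective is

$$\Phi=\iint\hat x\hat y\,\mathbf 1_S\,p^1(x)p^2(y)\,dx\,dy=\frac P{m(\rho^1)m(\rho^2)}.$$

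Since $u_i=P/m(\rho^i)$, we have

$$u_i\ge a^2,\qquad u_1u_2\le\Phi\le\Pi_*,\qquad\frac d{dt}\log\Phi=\sum_i\frac{\kappa_i}{u_i}\int(\tilde q^i-p^i)U^i. \tag{B.6}$$

The upper bound on $\Phi$ holds because $\hat x\hat y\le a\le\Pi_*/2$ whenever $\min\{x,y\}<a$.

**Lemma B.2.** $\int d^i|l^i-p^i|\le C\eta(\lambda\sqrt K+K)+C\eta^3$.

**Proof.** Let $E=\{d^i>10M\eta\lambda\}$. By Pinsker's inequality, the complement of $E$ contributes at most $C\eta\lambda\sqrt K$. On $E$, (B.3) gives $l^ie^{d^i/(2M\eta)}\le C\eta^4$, so in particular $\int_El^id^i\le C\eta^4$. Now apply the entropy inequality $\int p^if\le K_i+\log\int l^ie^f$ with $f=\mathbf 1_Ed^i/(2M\eta)$. It gives $\int_Ep^id^i\le2M\eta(K_i+C\eta^4)$. □

The next lemma supplies a slowly moving substitute for $u_i$. Let

$$e_i=\max_{z\in[0,1]}\Big\{z-\frac1a\int(z-\hat x)_+\,p^i\Big\}\ge a.$$

This is the mean of $\hat x$ over the lowest fraction $a$ of $p^i$. If $\xi_i$ is defined by $p^i([0,\xi_i])=a$, then the maximum is attained at $z=\hat\xi_i$.

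**Lemma B.3.** *We have $\hat\xi_i\le b_i+C\varepsilon$ and $|e_i-u_i|\le C\varepsilon$. The function $e_i$ is Lipschitz in time, and almost everywhere*

$$|\dot e_i|\le C\eta\lambda(\sqrt K+K)+C\eta^3.$$

**Proof.** Take $i=1$. Since $p^1/\rho^1$ is nonincreasing, $\rho^1([0,\xi_1])\le a$. If $(\xi_1,y)\notin S$, then $W^2(y)\le a$, and so $d^2(y)\ge2a$. Markov's inequality gives

$$1-W^1(\xi_1)\le\rho^2(d^2\ge2a)\le C\varepsilon. \tag{B.7}$$

Thus $b_1\ge U^1(\xi_1)\ge\hat\xi_1-C\varepsilon\ge e_1-C\varepsilon$. Conversely $b_1-\hat x\le d^1$, so the choice $z=b_1$ gives $e_1\ge b_1-\varepsilon/a$. This proves the first two claims.

As a maximum of uniformly Lipschitz functions of time, $e_1$ is Lipschitz. At almost every time,

$$\dot e_1=-\frac{\kappa_1}a\int(\hat\xi_1-\hat x)_+(\tilde q^1-p^1).$$

Here $(\hat\xi_1-\hat x)_+\le d^1+C\varepsilon$. Now use (B.3), Lemma B.2, (B.5) and $\int|l^1-p^1|\le2\min\{1,\sqrt K\}$. □

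Our Lyapunov function is

$$F=\log\Phi+\sum_i\frac{\tau_iH_i(p^i)}{e_i}.$$

It satisfies $|F-\log\Phi|\le C\eta\lambda$.

**Lemma B.4.** *Almost everywhere, $\dot F\ge c\eta K-C\eta^3\lambda^4$.*

**Proof.** Put $J_i=\tau_i(H_i(l^i)-H_i(p^i))$. By (B.4),

$$\int(l^i-p^i)U^i=\tau_iK_i-J_i.$$

Use Lemma B.2 when $K\le1$, and $|H_i|\le C\lambda$ otherwise. This gives

$$|J_i|\le C\eta\lambda\min\{1,\sqrt K\}+C\eta^3.$$

Since $\rho^i\in\mathcal D_\eta$, we have $|\log(p^i/\nu^i)|\le C/\eta$. By (B.3) and concavity of entropy,

$$\tau_i\frac d{dt}H_i(p^i)=-\tau_i\kappa_i\int(\tilde q^i-p^i)\log\frac{p^i}{\nu^i}\ge\kappa_iJ_i-C\eta^3.$$

Combining this with (B.6) yields

$$\dot F\ge\sum_i\kappa_i\Big[\frac{\tau_iK_i}{u_i}+J_i\Big(\frac1{e_i}-\frac1{u_i}\Big)\Big]-C\eta\lambda\sum_i|\dot e_i|-C\eta^3.$$

By Lemma B.3 and (B.5), the right-hand side is at least

$$a\eta K-C\eta^2\lambda^2(\sqrt K+K)-C\eta^3.$$

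For small $\eta$, the middle term is at most $a\eta K/2+C\eta^3\lambda^4$ in absolute value. □

**Lemma B.5.** $\Pi_*-\Phi\le C\big(\sqrt{K/\eta}+\eta\lambda\big)$.

**Proof.** We may assume that $K\le\eta$, so that $\varepsilon\le C\eta\lambda$. Let $h=\eta^{3/2}\sqrt K+\eta^3$, and let $p^i_h$ be the image of $p^i$ under $x\mapsto(1-h)x+hx^i_*$. Write $\Phi_h$ for the double integral defining $\Phi$, evaluated at $(p^1_h,p^2_h)$.

The variation of $p^i$ is at most $C/\eta$, so $\int|p^i_h-p^i|\le Ch/\eta$. Since $\log\nu^i$ is Lipschitz, a change of variables gives $H_i(p^i_h)\ge H_i(p^i)-Ch$. Then (B.4) gives $\int(p^i_h-p^i)U^i\le C\eta(K+h)$. By bilinearity,

$$\Phi_h-\Phi\le C\eta(K+h)+Ch^2/\eta^2. \tag{B.8}$$

The contraction maps $S$ into itself, and also maps $S_a=S\cap[a,1]^2$ into itself. By concavity of the logarithm, on $S_a$ it raises the product $xy$ to at least

$$(xy)^{1-h}\Pi_*^h\ge xy+ha^2(\Pi_*-xy).$$

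The set $S\setminus S_a$ has $p$-probability at most $\varepsilon/(2a)$, and there $\hat x\hat y$ falls by at most $2h$. Comparing with (B.8) and dividing by $h$, we obtain

$$\iint_{S_a}(\Pi_*-xy)\,p^1p^2\le C\big(\sqrt{K/\eta}+\eta\lambda\big). \tag{B.9}$$

We have $p^i([0,a])\le\varepsilon/(2a)\le a/2$, so $\xi_i>a$ and $p^i([a,\xi_i])\ge a/2$. By (B.7), $W^1(\xi_1)>a\ge\rho^2([0,\xi_2])$, and so $(\xi_1,\xi_2)\in S$. The left-hand side of (B.9) is therefore at least $(a^2/4)(\Pi_*-\xi_1\xi_2)$. Finally, (B.6) and Lemma B.3 give $\Phi\ge u_1u_2\ge\xi_1\xi_2-C\varepsilon$. □

**Proof of Theorem 5.2.** Let $\Gamma=\log\Pi_*-F$. Since $\Phi\ge a^4$, Lemma B.5 gives $\Gamma\le C(\sqrt{K/\eta}+\eta\lambda)$. By Lemma B.4 there is a constant $C_2$ such that

$$\dot\Gamma\le-c\eta^2\Gamma^2\quad\text{whenever}\quad\Gamma\ge C_2\sqrt\eta\,\lambda^2.$$

After a further time $\eta^{-5/2}$, and at all later times, we thus have $\Gamma\le C\sqrt\eta\,\lambda^2$. The total time used is $2\lambda\eta^{-2}+1+\eta^{-5/2}\le\eta^{-3}$.

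Pointwise, $1-Y\le8(\Pi_*-\hat x\hat y\mathbf 1_S)$ and $\rho^i\le p^i/a$. Hence

$$\mathcal L(\rho)\le C(\Pi_*-\Phi)\le C(\Gamma+C\eta\lambda)\le C\sqrt\eta\,\lambda^2.\qquad□$$

## Appendix C. The frequency of disagreement

Here $\eta$ is fixed and $\alpha_n=1/(n+1)$.

*The ratio response.* By Proposition 3.1 and Lemma 4.1, inequality (4.2) eventually holds with $\delta$ replaced by $O(e^{-t/3})$. Since $V$ is bounded, $\int^\infty G\,dt<\infty$. The quantities $P$, $\|\rho^i\|$ and $\|W^i_\rho\|_*$ are Lipschitz in time and bounded away from zero. So $G$ is Lipschitz, and $G\to0$.

The unit vectors $q^i_n/\|q^i_n\|$ and $\rho^i_n/\|\rho^i_n\|$ therefore both asymptotically attain the norm of the functional $f\mapsto\int fW^i_{\rho_n}$. By uniform convexity of $L^{1+\eta}(dx/x)$, their difference tends to zero in that space, and hence in $L^1(dx)$. Both densities have mass one and norms in $[1,2\Lambda]$, so $\int|q^i_n-\rho^i_n|\to0$. The conditional probability of disagreement in round $n+1$ is thus at most $\mathcal L(\rho_n)+o(1)$. The strong law for bounded martingale differences completes the proof of Theorem 4.6(i).

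*The logit response.* We use the consistency argument of Fudenberg and Levine [11]. Fix $i$, and let

$$U_n=xW^i_{\sigma_n},\qquad\Omega_n=\tau_i\log\int w^ie^{U_n/\tau_i}.$$

Jensen's inequality gives $\int q^i_nU_n\ge\Omega_n-C\eta$. The bound $q^i_n\le C/\eta$ gives $\Omega_n\ge\sup U_n-C\eta\lambda$. By (2.2) and Hoeffding's lemma,

$$\Omega_{n+1}\le\Omega_n+\alpha_{n+1}\int q^i_n\big(r^i(\cdot,x^{-i}_{n+1})-U_n\big)+\frac{\alpha_{n+1}^2}{2\eta}.$$

Multiply by $n+2$, sum, and apply the martingale strong law. Player $i$'s average realised reward over $n$ rounds is then at least

$$\Omega_n-C\eta-o(1)\ge\mathbb E_{\sigma_n}r^i-C\eta\lambda-o(1).$$

By (2.1) and the arithmetic–geometric mean inequality, $2Y\le r^1/x^1_*+r^2/x^2_*\le2\cdot\mathbf 1_S$. The fraction of rounds with agreement is therefore at least $1-\mathcal L(\sigma_n)-C\eta\lambda-o(1)$. This completes the proof of Theorem 5.3(i). □

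## References

[1] M. Agastya, An evolutionary bargaining model, working paper, Hebrew University of Jerusalem, 1994.

[2] S. Anderson, J. Goeree, C. Holt, Minimum-effort coordination games: stochastic potential and logit equilibrium, Games Econ. Behav. 34 (2001) 177–199.

[3] M. Benaïm, M. Hirsch, Mixed equilibria and dynamical systems arising from fictitious play in perturbed games, Games Econ. Behav. 29 (1999) 36–72.

[4] K. Binmore, L. Samuelson, P. Young, Equilibrium selection in bargaining models, Games Econ. Behav. 45 (2003) 296–328.

[5] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[6] D. Boyd, The power method for $\ell^p$ norms, Linear Algebra Appl. 9 (1974) 95–101.

[7] S. Cabelka, The Nash demand game revisited: a logit-equilibrium approach, dissertation chapter, CERGE-EI, 2001.

[8] H. Carlsson, A bargaining model where parties make errors, Econometrica 59 (1991) 1487–1496.

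[9] E. Eisenberg, D. Gale, Consensus of subjective probabilities: the pari-mutuel method, Ann. Math. Stat. 30 (1959) 165–168.

[10] D. Fudenberg, D. Kreps, Learning mixed equilibria, Games Econ. Behav. 5 (1993) 320–367.

[11] D. Fudenberg, D. Levine, Consistency and cautious fictitious play, J. Econ. Dyn. Control 19 (1995) 1065–1089.

[12] J. Hofbauer, W. Sandholm, On the global convergence of stochastic fictitious play, Econometrica 70 (2002) 2265–2294.

[13] S.-H. Hwang, W. Lim, P. Neary, J. Newton, Conventional contracts, intentional behavior and logit choice: equality without symmetry, Games Econ. Behav. 110 (2018) 273–294.

[14] S.-H. Hwang, L. Rey-Bellet, Positive feedback in coordination games: stochastic evolutionary dynamics and the logit choice rule, arXiv:1701.04870.

[15] D. Leslie, E. Collins, Generalised weakened fictitious play, Games Econ. Behav. 56 (2006) 285–298.

[16] R.D. Luce, Individual Choice Behavior, Wiley, 1959.

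[17] R. McCann, A convexity principle for interacting gases, Adv. Math. 128 (1997) 153–179.

[18] D. Monderer, L. Shapley, Potential games, Games Econ. Behav. 14 (1996) 124–143.

[19] J. Nash, The bargaining problem, Econometrica 18 (1950) 155–162.

[20] J. Nash, Two-person cooperative games, Econometrica 21 (1953) 128–140.

[21] H. Nax, Equity dynamics in bargaining without information exchange, J. Evol. Econ. 25 (2015) 1011–1026.

[22] D. Oyama, W. Sandholm, O. Tercieux, Sampling best response dynamics and deterministic equilibrium selection, Theor. Econ. 10 (2015) 243–281.

[23] S. Perkins, D.S. Leslie, Stochastic fictitious play with continuous action sets, J. Econ. Theory 152 (2014) 179–213.

[24] B. Skyrms, Evolution of the Social Contract, Cambridge University Press, 1996.

[25] H.P. Young, An evolutionary model of bargaining, J. Econ. Theory 59 (1993) 145–168.
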